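# A Perceptron Argument for Two-Stage Feature Learning under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. (2025) showed that a two-layer ReLU convolutional network trained on noisy labels passes through two stages. It first predicts the true labels, and later memorizes the flipped ones at the price of a constant test error. We give a short, self-contained proof of this result. A perceptron argument bounds a single scalar, the accumulated loss derivative, and this replaces the joint induction on signal and noise coefficients. Following the least memorized sample of each label type then shows that *every* training sample is fitted. The second stage needs no control on the sign of the signal coefficients, no balance of loss derivatives and no reference network.

The original test error bound needs one correction. When the two flip rates are exactly equal, we prove it with an extra factor $1-e^{-n}$, and we show that the uncorrected bound can be false in that case.

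## 1. Introduction

A network with enough parameters can fit any labeling of its training set. In practice it fits the correct labels before the incorrect ones (Arpit et al., 2017), which is why early stopping and small-loss sample selection help against label noise.

Han et al. (2025) established this behavior for a ReLU convolutional network on signal-noise data. In their regime signal and noise are learned at comparable speeds, so flipped samples can have much larger gradients than clean ones and can push the learned signal backwards. Their proof therefore controls three families of coefficients together throughout training. This raises a question:

> *How much of the trajectory must be tracked to obtain the two stages?*

**Our main contributions.** We show that it is enough to bound the accumulated loss derivatives.

- *Stage I.* While the outputs are small, all loss derivatives are close to $1/2$ in magnitude, and the theorem is a comparison of two growth rates.
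- *Stage II.* The accumulated derivatives grow at most logarithmically. So does the accumulated *largest* derivative, and hence at some time all losses are small together.

| Time | Outcome | Result |
|---|---|---|
| Stage I | All samples receive their true label | Theorem 4.1 |
| Stage II | All samples receive their observed label, and the test error is of constant order | Theorem 4.2 |

Appendices B and C contain the complete proof of both theorems. The only outside results used are the Bernstein, Hoeffding and Gaussian tail inequalities.

## 2. Related Work

**Feature Learning Theory.** The signal-noise decomposition we use is due to Cao et al. (2022). Kou et al. (2023) extended it to ReLU networks with flipped labels, and we take from them the idea that a filter initially active on a sample's noise stays active. They also keep all loss derivatives within a constant ratio, following Chatterji and Long (2021) and Frei et al. (2022). The case split in our Lemma 5.2 is modeled on that argument, although it proves no uniform ratio bound.

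**Label Noise Theories.** Liu et al. (2020) proved early learning followed by memorization for a linear model. George et al. (2023) analyzed ReLU networks under the hinge loss by counting clean and corrupt updates. Our accumulated derivatives are the logistic analogue of these counts. The closest work is Han et al. (2025), whose theorems we reprove. We know of no other proof of them.

**Perceptron Arguments.** Novikoff (1962) bounded the number of perceptron updates by comparing upper and lower bounds on the weight norm. Versions for networks and for the logistic loss appear in Brutzkus et al. (2018), Frei et al. (2021), Telgarsky (2022) and Wu et al. (2024).

*In comparison*, we use the perceptron bound to preserve the very activations on which it relies. We then convert it from a bound on the average sample into a bound on the worst one.

## 3. Problem Setup

We use the model of Han et al. (2025).

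**Data and Label Flipping.** Sample $i\in[n]$ has true label $y_i\in\{\pm1\}$, observed label $\tilde y_i$, and input $\mathbf x_i=[y_i\boldsymbol\mu,\boldsymbol\xi_i]$. The signal $\boldsymbol\mu\in\mathbb R^d$ is fixed, and the $\boldsymbol\xi_i\sim\mathcal N(0,\sigma_\xi^2\mathbf I)$ are independent. The order of the two patches is immaterial.

As in Appendix C of that paper, each true class $y$ has $n/2$ samples, of which $\tau_yn/2$ are flipped, with $\tau_y\in(0,1/2)$. Thus $\tau_\pm$ are the realized flip rates. Write $\tau_{\min}=\min\{\tau_+,\tau_-\}$, and let $\mathcal S_c$ and $\mathcal S_f$ be the sets of clean and flipped samples.

**Two-Layer ReLU CNN.** With $\sigma(x)=\max\{x,0\}$ and $\sigma'(x)=\mathbb 1(x\ge0)$, the network is
$$
f(\mathbf W,[\mathbf v,\mathbf v'])=\phi(\mathbf v)+\phi(\mathbf v'),\qquad
\phi(\mathbf v)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\sigma(\langle\mathbf w_{j,r},\mathbf v\rangle).
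$$
The initial filters $\mathbf w_{j,r}^{(0)}\sim\mathcal N(0,\sigma_0^2\mathbf I)$ are independent.

**Gradient Descent with Logistic Loss.** Put $z_i=\tilde y_if(\mathbf W,\mathbf x_i)$, $\ell_i=\log(1+e^{-z_i})$ and $g_i=1/(1+e^{z_i})$. Gradient descent on $L_S=\frac1n\sum_i\ell_i$ reads
$$
\mathbf w_{j,r}^{(t+1)}=\mathbf w_{j,r}^{(t)}+\frac{j\eta}{nm}\sum_i\tilde y_ig_i^{(t)}\Big[\sigma'(\langle\mathbf w_{j,r}^{(t)},y_i\boldsymbol\mu\rangle)\,y_i\boldsymbol\mu+\sigma'(\langle\mathbf w_{j,r}^{(t)},\boldsymbol\xi_i\rangle)\,\boldsymbol\xi_i\Big].\tag{1}
$$
We omit the time index when it is clear.

**Evaluation.** A test input is $\mathbf x=[y\boldsymbol\mu,\boldsymbol\xi_i+\boldsymbol\zeta]$. Here $y\in\{\pm1\}$ and $i\in[n]$ are uniform, $\boldsymbol\zeta\sim\mathcal N(0,\sigma_\xi^2\mathbf I)$, and the three are independent. The test error is $L_D^{0-1}(\mathbf W)=\mathbb P(yf(\mathbf W,\mathbf x)<0)$.

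**Signal-Noise Decomposition.** Almost surely there are unique coefficients with
$$
\mathbf w_{j,r}^{(t)}=\mathbf w_{j,r}^{(0)}+j\gamma_{j,r}^{(t)}\frac{\boldsymbol\mu}{\|\boldsymbol\mu\|^2}+\sum_i\rho_{j,r,i}^{(t)}\frac{\boldsymbol\xi_i}{\|\boldsymbol\xi_i\|^2}.\tag{2}
$$
We write $\overline\rho=\max\{\rho,0\}$.

## 4. Main Results

**Notations.** Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and set
$$
\lambda=n\cdot\mathrm{SNR}^2=\frac{n\|\boldsymbol\mu\|^2}{\sigma_\xi^2d},\qquad h=\frac{\eta\sigma_\xi^2d}{nm}.
$$
The horizon $T^*$ is any integer at least $Kh^{-1}\epsilon^{-1}\log(2/\epsilon)$, where $K$ is a large constant depending only on $\tau_{\min}$. In particular, we may take $T^*=\widetilde\Theta(\eta^{-1}\epsilon^{-1}nm\sigma_\xi^{-2}d^{-1})$, the horizon in the original proof.

**Condition 4.1.** For a sufficiently large constant $C$:

1. $\lambda=\Theta(1)$ and $\tau_+,\tau_-=\Theta(1)$.
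2. $d\ge Cn^2\log(nm/\delta)(\log T^*)^2$.
3. $m\ge C\log(n/\delta)$ and $n\ge C\log(m/\delta)$.
4. $\sigma_0\le C^{-1}\sqrt n\,\sigma_\xi^{-1}d^{-1}$ and $\eta\le C^{-1}n\sigma_\xi^{-2}d^{-1}$.

**Remarks on Condition 4.1.** These are a subset of the requirements of Han et al. (2025). For Stage I only, the constants in item 1 must also satisfy
$$
(1-2\tau_\pm)\lambda\ge2+\Delta\quad\text{for a constant }\Delta\in(0,1].\tag{3}
$$
The original proof restricts these constants further: it takes $5.237\le\lambda\le5.49$ and $\tau_\pm<0.006$. Some such restriction is necessary, since the Stage I conclusion fails for $\lambda\le1/2$ (Appendix C.3). The constant $C$ may depend on $\Delta$ and on the constants in item 1.

### 4.1 Feature Learning Process with Label Noise

**Stage I. The True Labels Are Learned.**

**Theorem 4.1.** *Assume Condition 4.1 and (3). With probability at least $1-\delta$, there is a time $T_1=\Theta(1/h)$, with $T_1\le1/h$, at which the following hold.*

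1. *All $\gamma_{j,r}$ are $\Theta(1)$, and $\overline\rho_{\tilde y_i,r,i}=\Theta(1)$ whenever $\langle\mathbf w_{\tilde y_i,r}^{(0)},\boldsymbol\xi_i\rangle\ge0$.*
2. *$\gamma_{j,r}>\overline\rho_{\tilde y_i,r,i}$ for all $j,r,i$.*
3. *$z_i>0$ for all $i\in\mathcal S_c$, and $z_i<0$ for all $i\in\mathcal S_f$.*

**Stage II. The Observed Labels Are Memorized.**

**Theorem 4.2.** *Assume Condition 4.1. With probability at least $1-\delta$, there is a time $t^*\in[1/h,T^*]$ at which $L_S\le\epsilon$ and the following hold.*

1. *Every sample, clean or flipped, has $z_i\ge\log(3/\epsilon)>0$.*
2. *With $\tau'=\tau_{\min}/2$, at least $\tau'n$ flipped samples satisfy $\frac1m\sum_r\overline\rho_{\tilde y_i,r,i}>\frac1m\sum_r\gamma_{-\tilde y_i,r}$.*
3. *Given any $\boldsymbol\zeta$ outside a set of probability $e^{-n}$, the conditional test error is at least $(\tau_++\tau_-)/4\ge0.5\,\tau_{\min}$. Consequently,*
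$$
L_D^{0-1}\ge(1-e^{-n})\,\frac{\tau_++\tau_-}{4},\tag{4}
$$
*and $L_D^{0-1}\ge0.5\,\tau_{\min}$ whenever $\tau_+\ne\tau_-$.*

**Remarks on Theorem 4.2.** Item 1 is stronger than the original statement, which fits only a constant fraction of the flipped samples. The original also asserts $L_D^{0-1}\ge0.5\,\tau_{\min}$ when $\tau_+=\tau_-$. Its proof omits the probability that $\boldsymbol\zeta$ is atypical, and Proposition 4.4 shows that this probability cannot be omitted.

### 4.2 Early Stopping and Sample Selection

The two applications in Han et al. (2025) follow at once.

**Proposition 4.3.** *At the time $T_1$ of Theorem 4.1, $L_D^{0-1}\le\exp(-d/(C'n))$ for a constant $C'$. Moreover, $\ell_i<\log2$ on $\mathcal S_c$ and $\ell_i>\log2$ on $\mathcal S_f$.*

### 4.3 Sharpness of the Test Error Bound

**Proposition 4.4.** *There are constants $\lambda,\tau_0,\epsilon_0>0$ with the following property. Suppose Condition 4.1 holds with this $\lambda$ and with $\tau_\pm\le\tau_0$. Then (3) holds, and with probability at least $1-\delta$, every $t\le T^*$ with $L_S\le\epsilon_0$ has $L_D^{0-1}<(\tau_++\tau_-)/4$.*

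For equal flip rates, the right side is $0.5\,\tau_{\min}$. This proposition is not used to prove the theorems.

## 5. Proof Sketch

Divide all patches by $\sigma_\xi\sqrt d$, multiply the weights by $\sigma_\xi\sqrt d$, and multiply $\eta$ by $\sigma_\xi^2d$. This preserves the outputs, the coefficients in (2) and Condition 4.1. From now on, therefore,
$$
\sigma_\xi^2=1/d,\qquad\|\boldsymbol\mu\|^2=\lambda/n,\qquad h=\eta/(nm).
$$

**Accumulated Derivatives.** Define
$$
M_i^{(t)}=h\sum_{s<t}g_i^{(s)},\qquad M^{(t)}=\Big(\frac1n\sum_i(M_i^{(t)})^2\Big)^{1/2},\qquad\alpha_t=\log(e+ht),
$$
and let $R_i=\{r:\langle\mathbf w_{\tilde y_i,r}^{(0)},\boldsymbol\xi_i\rangle\ge0\}$. The next two lemmas hold on the high-probability event of Lemma B.1.

**Lemma 5.1.** *For all $t\le T^*$, $i\in[n]$ and $r\in R_i$,*
$$
M^{(t)}\le73\alpha_t,\qquad\|\mathbf W^{(t)}\|_F^2\le221\,nm\,\alpha_t^2,\qquad\langle\mathbf w_{\tilde y_i,r}^{(t)},\boldsymbol\xi_i\rangle\ge M_i^{(t)}/2.
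$$

Homogeneity gives $\|\mathbf W\|_F^2/(nm)\lesssim1+\alpha_tM$, while the active filters give $\|\mathbf W\|_F^2/(nm)\gtrsim M^2$. Hence $M\lesssim\alpha_t$. This keeps the interference between samples small, so the filters stay active.

**From the Average Sample to the Worst Sample.**

**Lemma 5.2.** $\displaystyle h\sum_{t<T^*}\max_ig_i^{(t)}\le10^4\,\alpha_{T^*}/\tau_{\min}$.

Samples with the same pair $(y_i,\tilde y_i)$ receive the same contribution from the signal, whatever its sign. Among them, the least memorized sample has nearly the largest derivative. The minimum memorization therefore grows at a rate proportional to the maximum derivative, and Lemma 5.1 limits its total growth.

**Two-Stage Analysis.** Early in training, $\gamma$ grows by about $h\lambda(1-2\tau_\pm)/4$ per step and $\overline\rho$ by at most about $h/2$. This gives Theorem 4.1. By Lemma 5.2, at some later time every $g_i$ is at most $\epsilon/4$, which gives Theorem 4.2.

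## 6. Conclusion and Limitations

The two-stage picture follows from a short-time comparison of rates and a logarithmic bound on accumulated derivatives. The late trajectory of the signal coefficients does not need to be determined.

**Limitations.** Like the original, our proof uses nearly orthogonal noise and a fixed second layer. Lemma 5.2 also uses that all samples of a class share one signal patch. We do not revisit the separate noiseless comparison in Han et al. (2025).

## Appendix A. Comparison with Han et al. (2025)

| Task | Original proof | This proof |
|---|---|---|
| Control up to $T^*$ | Joint induction on $\gamma,\overline\rho,\underline\rho$, split by stage and sample type | One quadratic inequality for $M$ |
| Sign of $\gamma$ in Stage II | Needed, and argued for small flip rates | Not needed |
| Convergence of the loss | Reference network and a gradient bound from Kou et al. (2023) | Lemma 5.2 |
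| Fitting individual samples | Separate arguments for clean and flipped samples | Lemma 5.2 again |

## Appendix B. Preliminary Lemmas

Let $\theta=c_0\sqrt{\log(nm/\delta)/d}$, where $c_0$ is a large absolute constant, and let $\kappa=150\,n\theta\log T^*$. Condition 4.1 gives $\kappa\le150c_0/\sqrt C$ and $h\le1/C$. We may therefore take $n\theta$, $\kappa$ and $h$ smaller than any prescribed constant. Also $\|\boldsymbol\mu\|\le1$, $\sigma_0\le C^{-1}\sqrt{n/d}$ and $\alpha_{T^*}\le\log T^*$.

**Lemma B.1.** *With probability at least $1-\delta$, for all indices:*

1. *$|\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle-\mathbb 1(i=k)|\le\theta$ and $|\langle\boldsymbol\xi_i,\boldsymbol\mu\rangle|\le\theta$.*
2. *$|\langle\mathbf w_{j,r}^{(0)},\boldsymbol\xi_i\rangle|\le n\theta$, $|\langle\mathbf w_{j,r}^{(0)},\boldsymbol\mu\rangle|\le n\theta$ and $\|\mathbf W^{(0)}\|_F^2\le nm$.*
3. *$|R_i|\ge m/3$.*

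*Proof.* Each $\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle$ is an average of $d$ independent products of standard Gaussians. By Bernstein's inequality (Vershynin, 2018, §2.8), it deviates from its mean by more than $\theta\le1$ with probability at most $2e^{-cd\theta^2}$, for an absolute $c>0$. Likewise, $\|\mathbf W^{(0)}\|_F^2\le4md\sigma_0^2\le nm$ except with probability $2e^{-cmd}$.

The variable $\langle\boldsymbol\xi_i,\boldsymbol\mu\rangle$ is centered Gaussian with variance at most $1/d$. Given data satisfying item 1, the inner products in item 2 are centered Gaussian with variance at most $n/d$. Each of these bounds thus fails with probability at most $2e^{-d\theta^2/2}$.

Finally, $|R_i|\sim\mathrm{Bin}(m,1/2)$, so Hoeffding's inequality gives $\mathbb P(|R_i|<m/3)\le e^{-m/18}$. A union bound finishes the proof. ∎

We work on this event from now on. The Gram matrix of the $\boldsymbol\xi_i$ has norm at most $1+n\theta\le2$, so for all scalars $c_i$ and vectors $\mathbf w$,
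$$
\Big\|\sum_ic_i\boldsymbol\xi_i\Big\|^2\le2\sum_ic_i^2,\qquad\sum_i\langle\mathbf w,\boldsymbol\xi_i\rangle^2\le2\|\mathbf w\|^2.\tag{5}
$$

**Lemma B.2.** *If $\boldsymbol\zeta\sim\mathcal N(0,\mathbf I/d)$ and $\sum_l\|\mathbf v_l\|\le V$, then for $x>0$,*
$$
\mathbb P\Big(\sum_l|\langle\mathbf v_l,\boldsymbol\zeta\rangle|\ge x\Big)\le8\exp(-0.49\,dx^2/V^2).
$$

*Proof.* The variable $X=\sqrt d\,V^{-1}\sum_l|\langle\mathbf v_l,\boldsymbol\zeta\rangle|$ is at most a convex combination of absolute values of standard Gaussians. Jensen's inequality gives $\mathbb Ee^{0.49X^2}\le0.02^{-1/2}<8$. Apply Markov's inequality. ∎

## Appendix C. Analysis with Label Noise

### C.1 Unrolling the Updates

Summing (1) gives
$$
\begin{aligned}
\gamma_{j,r}^{(t)}&=\frac{\lambda h}{n}\sum_{s<t}\sum_iy_i\tilde y_i\,g_i^{(s)}\sigma'(\langle\mathbf w_{j,r}^{(s)},y_i\boldsymbol\mu\rangle),\\
\rho_{j,r,i}^{(t)}&=j\tilde y_i\|\boldsymbol\xi_i\|^2\,h\sum_{s<t}g_i^{(s)}\sigma'(\langle\mathbf w_{j,r}^{(s)},\boldsymbol\xi_i\rangle).
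\end{aligned}\tag{6}
$$
In particular, $\rho_{\tilde y_i,r,i}\ge0\ge\rho_{-\tilde y_i,r,i}$.

Each patch of sample $k$ enters $\mathbf w_{j,r}^{(t)}-\mathbf w_{j,r}^{(0)}$ with a coefficient of magnitude at most $M_k$, and $\sum_kM_k\le nM$. By Lemma B.1,
$$
\big|\langle\mathbf w_{j,r}^{(t)}-\mathbf w_{j,r}^{(0)},\boldsymbol\mu\rangle-j\gamma_{j,r}^{(t)}\big|,\quad\big|\langle\mathbf w_{j,r}^{(t)}-\mathbf w_{j,r}^{(0)},\boldsymbol\xi_i\rangle-\rho_{j,r,i}^{(t)}\big|\ \le\ 2n\theta M^{(t)}.\tag{7}
$$
Since $g_i\le1$, we have $M\le ht$, $|\gamma|\le\lambda ht$ and $|\rho|\le2ht$. The output is a difference of two nonnegative averages, so
$$
|z_i^{(t)}|\le\max_{j,r}\big(|\langle\mathbf w_{j,r}^{(t)},\boldsymbol\mu\rangle|+|\langle\mathbf w_{j,r}^{(t)},\boldsymbol\xi_i\rangle|\big)\le(\lambda+3)ht+\kappa.\tag{8}
$$

### C.2 Scale of the Accumulated Derivatives

*Proof of Lemma 5.1.* Let $E_t=\|\mathbf W^{(t)}\|_F^2/(nm)$.

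*Upper bound on the norm.* Since $x\sigma'(x)=\sigma(x)$, the inner product of $\mathbf W$ with its update (1) is $hm\sum_ig_iz_i$. By (5) and Cauchy–Schwarz, the update of each filter has squared norm at most $2(\lambda+2)h^2\sum_ig_i^2$. Using $4(\lambda+2)h\le1$, we get
$$
E_{s+1}-E_s\le\frac hn\sum_ig_i^{(s)}(2z_i^{(s)}+1).
$$
For all real $z$ and $\alpha$, we have $(z-\alpha)/(1+e^z)\le e^{-\alpha}/2$, because $xe^{-x}\le1/2$. Taking $\alpha=\alpha_t\ge1$ and summing over $s<t$ yields
$$
E_t\le1+(2\alpha_t+1)M^{(t)}+hte^{-\alpha_t}\le2+3\alpha_tM^{(t)}.\tag{9}
$$

*The filters stay active.* The lemma holds at time $0$. Suppose it holds at all times before $t$. Then $M^{(t)}\le M^{(t-1)}+h\le74\log T^*$. Together with $M^{(t)}\le ht$, this bounds the error in (7) by $\kappa\min\{1,ht\}$.

By (8), $g_i^{(s)}\ge c_1:=(1+e^{\lambda+4})^{-1}$ whenever $hs\le1$. Hence $M_i^{(t)}\ge c_1\min\{1,ht\}$.

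For $r\in R_i$, the filter $(\tilde y_i,r)$ was active on $\boldsymbol\xi_i$ at all earlier times, so $\rho_{\tilde y_i,r,i}^{(t)}=\|\boldsymbol\xi_i\|^2M_i^{(t)}$. Its initial inner product with $\boldsymbol\xi_i$ is nonnegative, and (7) gives
$$
\langle\mathbf w_{\tilde y_i,r}^{(t)},\boldsymbol\xi_i\rangle\ge(1-\theta-\kappa/c_1)M_i^{(t)}\ge M_i^{(t)}/2.
$$

*Lower bound on the norm.* By (5) and $|R_i|\ge m/3$,
$$
E_t\ge\frac1{2nm}\sum_i\sum_{r\in R_i}\langle\mathbf w_{\tilde y_i,r}^{(t)},\boldsymbol\xi_i\rangle^2\ge\frac{(M^{(t)})^2}{24}.
$$
With (9), this gives $M^2\le48+72\alpha_tM$, so $M\le73\alpha_t$. Then (9) gives $E_t\le221\alpha_t^2$, which closes the induction. ∎

We record some consequences for $t\le T^*$. By (7) and Lemmas 5.1 and B.1,
$$
|\langle\mathbf w_{j,r},\boldsymbol\mu\rangle-j\gamma_{j,r}|\le\kappa,\qquad|\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle-\rho_{j,r,i}|\le\kappa.\tag{10}
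$$
Define the memorization $a_i=\frac1m\sum_r\overline\rho_{\tilde y_i,r,i}$ and the signal response $\Gamma_y=y\phi(y\boldsymbol\mu)$. As $\sigma$ is 1-Lipschitz, (10) implies
$$
z_i=y_i\tilde y_i\Gamma_{y_i}+\tilde y_i\phi(\boldsymbol\xi_i),\qquad|\tilde y_i\phi(\boldsymbol\xi_i)-a_i|\le2\kappa,\tag{11}
$$
$$
\Big|\Gamma_y-\frac1m\sum_r\big[\sigma(\gamma_{y,r})-\sigma(-\gamma_{-y,r})\big]\Big|\le2\kappa.\tag{12}
$$
Since the filters in $R_i$ stay active, (6) gives
$$
\tfrac14hg_i^{(t)}\le a_i^{(t+1)}-a_i^{(t)}\le2hg_i^{(t)}.\tag{13}
$$
Finally, adding $\boldsymbol\zeta$ to a patch changes $f$ by at most $\psi(\boldsymbol\zeta)=\frac1m\sum_{j,r}|\langle\mathbf w_{j,r},\boldsymbol\zeta\rangle|$. Lemma B.2 applies with $V^2=2nE_t\le442n\alpha_t^2$ and gives
$$
\mathbb P(\psi(\boldsymbol\zeta)\ge x)\le8\exp\big(-dx^2/(1000\,n\alpha_t^2)\big).\tag{14}
$$

### C.3 First Stage

*Proof of Theorem 4.1.* Set
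$$
\omega=\frac{\Delta}{4(\lambda+4)},\qquad T_1=\Big\lfloor\frac{\omega}{(\lambda+3)h}\Big\rfloor,\qquad u=hT_1=\Theta(1).
$$
Take $\theta,\kappa\le\omega$. By (8), $|g_i^{(t)}-\frac12|\le\omega$ for $t\le T_1$. Thus (6) gives $\overline\rho_{\tilde y_i,r,i}^{(T_1)}\le(\frac12+2\omega)u$ for all $r$. For $r\in R_i$ the filter stays active, so also $\overline\rho_{\tilde y_i,r,i}^{(T_1)}\ge u/4$.

At each step, every filter is active on at least one of $\pm\boldsymbol\mu$. If it is active on $y\boldsymbol\mu$, class $y$ adds to its signal coefficient the amount
$$
\frac{\lambda h}{n}\sum_{i:y_i=y}y_i\tilde y_ig_i\ge\frac{\lambda h}{2}\Big(\frac{1-2\tau_y}{2}-\omega\Big)\ge h\Big(\frac12+2\omega+\frac\Delta8\Big),
$$
by (3). Hence $(\frac12+2\omega+\frac\Delta8)u\le\gamma_{j,r}^{(T_1)}\le\lambda u$. This proves items 1 and 2.

By (11) and (12), for every $y$ and $i$,
$$
yf(\mathbf W^{(T_1)},[y\boldsymbol\mu,\boldsymbol\xi_i])\ge\Gamma_y-a_i-2\kappa\ge\Delta u/8-4\kappa\ge\Delta u/16.\tag{15}
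$$
Taking $y=y_i$ proves item 3. ∎

A lower bound on $\lambda$ is indeed needed. Suppose $\lambda\le1/2$, let $i$ maximize $M_i$, and take $r\in R_i$. Then (6) gives $\gamma_{j,r}\le M_i/2\le\overline\rho_{\tilde y_i,r,i}$, so item 2 fails at every $t\le T^*$.

### C.4 Second Stage

*Proof of Lemma 5.2.* Partition the samples into four groups according to $(y_i,\tilde y_i)$. Each group $G$ has at least $\tau_{\min}n/2$ members. Put $b_t=\min_{i\in G}a_i^{(t)}$ and $g_G^{(t)}=\max_{i\in G}g_i^{(t)}$. We claim that
$$
b_{t+1}\ge b_t+hg_G^{(t)}/8.
$$
Fix $i\in G$. If $a_i^{(t)}\ge b_t+h$, then $a_i^{(t+1)}$ exceeds the right side by monotonicity. Otherwise, since the signal term in (11) is constant on $G$, every $k\in G$ satisfies
$$
z_i^{(t)}\le z_k^{(t)}+h+4\kappa\le z_k^{(t)}+\log2.
$$
Hence $g_i^{(t)}\ge g_G^{(t)}/2$, and (13) gives $a_i^{(t+1)}\ge b_t+hg_G^{(t)}/8$. This proves the claim.

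Now sum over $t$, bound the minimum by the mean, and use $a_i\le2M_i$:
$$
h\sum_{t<T^*}g_G^{(t)}\le8b_{T^*}\le\frac{16}{|G|}\sum_{i\in G}M_i^{(T^*)}\le\frac{32M^{(T^*)}}{\tau_{\min}}.
$$
Adding the four groups and applying Lemma 5.1 finishes the proof, since $4\cdot32\cdot73<10^4$. ∎

*Proof of Theorem 4.2.* (1) At least $T^*/2$ integers lie in $[1/h,T^*)$. By Lemma 5.2, one of them, $t^*$, satisfies
$$
\max_ig_i^{(t^*)}\le\frac{2\cdot10^4\log(e+hT^*)}{\tau_{\min}\,hT^*}\le\frac\epsilon4,
$$
where we used $hT^*\ge K\epsilon^{-1}\log(2/\epsilon)$ with $K$ large. At this time every $z_i\ge\log(3/\epsilon)>1$. In particular $\ell_i\le e^{-z_i}\le\epsilon$, so $L_S\le\epsilon$.

(2) Write $\bar\gamma_y=\frac1m\sum_r\gamma_{y,r}$. Add (12) for $y=\pm1$ and use $\sigma(x)-\sigma(-x)=x$ to obtain
$$
\Gamma_{+1}+\Gamma_{-1}\ge\bar\gamma_{+1}+\bar\gamma_{-1}-4\kappa.
$$
So some class $y$ has $\Gamma_y\ge\bar\gamma_y-2\kappa$. Each of its $\tau_yn/2$ flipped samples has $-\tilde y_i=y$, and by (11),
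$$
a_i\ge z_i+\Gamma_y-2\kappa\ge\bar\gamma_y+1-4\kappa>\bar\gamma_y.
$$

(3) By (14) and the bound on $d$, we have $\psi(\boldsymbol\zeta)\le1$ except with probability $8e^{-Cn/1000}\le e^{-n}$. Independently of $\boldsymbol\zeta$, the test pair $(y,i)$ satisfies $i\in\mathcal S_f$ and $y=y_i$ with probability $(\tau_++\tau_-)/4$. When both events occur,
$$
yf(\mathbf W^{(t^*)},\mathbf x)\le-z_i+\psi(\boldsymbol\zeta)<0.
$$
This proves the conditional bound and (4).

If $\tau_+\ne\tau_-$, the two flip counts differ by at least one, so $\tau_++\tau_-\ge2\tau_{\min}+2/n$. The right side of (4) is then at least $\tau_{\min}/2+1/(2n)-e^{-n}/4\ge\tau_{\min}/2$. ∎

## Appendix D. Early Stopping and Sample Selection

*Proof of Proposition 4.3.* By (15), a test error at time $T_1$ requires $\psi(\boldsymbol\zeta)\ge\Delta u/16$. Apply (14) with $\alpha_{T_1}\le2$, and absorb the factor $8$ using $d/n\ge C$. The claim about the losses restates item 3 of Theorem 4.1. ∎

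## Appendix E. The Uncorrected Test Error Bound Can Fail

This appendix serves only to justify the correction in (4).

*Proof of Proposition 4.4.* Let $\nu$ be a small absolute constant, and set $\lambda=\nu^{-2}$ and $\Delta=1$. Choose $\tau_0$ and $\epsilon_0$ small in terms of $\nu$, and choose $C$ last. Then (3) holds, and $u=hT_1$ is bounded below in terms of $\nu$ alone.

For a given time $t$, write $X\approx Y$ if $|X-Y|\le O(\nu)\alpha_t+O_\nu(1)$. The first implied constant is absolute, and the second depends only on $\nu$. Define the nondecreasing sequences
$$
P_y=\frac\lambda n\sum_{i\in\mathcal S_c,\ y_i=y}M_i,\qquad Q=\frac\lambda n\sum_{i\in\mathcal S_f}M_i.
$$
By Cauchy–Schwarz and Lemma 5.1, $Q^{(t)}\le73\lambda\sqrt{\tau_0}\,\alpha_t\le\nu\alpha_t$.

*Step 1: clean samples are barely memorized.* Let $i,k$ be clean samples of class $y$. At the last time up to $t$ with $a_i\le a_k$, (13) gives $M_i\le8M_k$. At later times, (11) gives $g_i\le2g_k$. Hence $M_i^{(t)}\le8M_k^{(t)}+h$. Averaging over the at least $n/4$ choices of $k$ gives
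$$
M_i\le32\nu^2P_y+h,\qquad a_i\le\nu P_y+1.\tag{16}
$$

*Step 2: the signal grows like $\alpha_t$.* We show by induction that all $\gamma_{j,r}^{(t)}>\kappa$ for $T_1\le t\le T^*$. Suppose this holds on $[T_1,t)$. By (10), at those times filter $(j,r)$ is active on $j\boldsymbol\mu$ and inactive on $-j\boldsymbol\mu$. So for $T_1\le s\le t$,
$$
\big|\gamma_{j,r}^{(s)}-\gamma_{j,r}^{(T_1)}-(P_j^{(s)}-P_j^{(T_1)})\big|\le Q^{(t)}.\tag{17}
$$
Up to time $T_1$, both $|\gamma_{j,r}|$ and $P_j$ are at most $\lambda u\le1$. With (12), it follows that $\gamma_{j,r}^{(s)}\approx P_j^{(s)}\approx\Gamma_j^{(s)}$ for all $s\le t$.

By (11) and (16), up to time $t$ the clean margins of class $j$ lie in $[P_j-B,\ (1+\nu)P_j+B]$, for some nonnegative $B\approx0$. Therefore
$$
he^{-(1+\nu)P_j^{(s)}-B}\le P_j^{(s+1)}-P_j^{(s)}\le\tfrac12\lambda h\,e^{-P_j^{(s)}+B}.
$$
These increments are at most $\lambda h\le1$. Using $e^x-1\ge x$, and $e^x-1\le2x$ on $[0,1]$, we sum to obtain
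$$
e^{(1+\nu)P_j^{(t)}}\ge1+hte^{-B},\qquad e^{P_j^{(t)}}\le1+\lambda hte^B.
$$
Thus $P_j^{(t)}$, $\gamma_{j,r}^{(t)}$ and $\Gamma_j^{(t)}$ are all $\approx\alpha_t$.

In particular, $\gamma_{j,r}^{(t)}\ge1$ if $\alpha_t$ exceeds a constant $A=A(\nu)$. Otherwise, (17) gives $\gamma_{j,r}^{(t)}\ge u/2-73\lambda\sqrt{\tau_0}A\ge u/4>\kappa$. This closes the induction.

*Step 3: the network at small loss.* Fix $t$ with $L_S\le\epsilon_0$, and put $\alpha=\alpha_t$. By (8), a small $\epsilon_0$ forces $ht$ to be so large that $t\ge T_1$ and every error denoted by $\approx$ is $O(\nu\alpha)$.

For a flipped sample $k$ and $s<t$, (11), (13) and Step 2 give
$$
a_k^{(s+1)}-a_k^{(s)}\le2h\exp\big(-a_k^{(s)}+(1+O(\nu))\alpha\big).
$$
Summing as in Step 2 yields $a_k^{(t)}\le(2+O(\nu))\alpha$. With $M_k\le4a_k$, (16) and $\tau_0\le\nu^4$, we get $M=O(\nu^2\alpha)$. By (2), (5) and Lemma B.1,
$$
\frac{\|\boldsymbol\mu\|}{m}\sum_r\|\mathbf w_{j,r}\|\le\sqrt\lambda+\max_r\gamma_{j,r}+\sqrt{2\lambda}\,M\le(1+O(\nu))\alpha.\tag{18}
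$$

*Step 4: comparing two Gaussian tails.* Let $\Lambda=d\|\boldsymbol\mu\|^2\ge Cn$. Call a test pair $(y,i)$ *memorized* if $i\in\mathcal S_f$ and $y=y_i$.

For any other pair, either $i$ is clean or $\tilde y_i=y$. In both cases $\frac1m\sum_r\sigma(\langle\mathbf w_{-y,r},\boldsymbol\xi_i\rangle)=O(\nu\alpha)$. An error therefore requires
$$
\frac1m\sum_r|\langle\mathbf w_{-y,r},\boldsymbol\zeta\rangle|\ge(1-O(\nu))\alpha.
$$
By (18) and Lemma B.2, this has probability at most $8e^{-0.45\Lambda}$.

Now take a memorized pair $(y,k)$. Write $\boldsymbol\zeta=\beta y\boldsymbol\mu+\boldsymbol\zeta^\perp$, where $\beta\sim\mathcal N(0,1/\Lambda)$ is independent of $\boldsymbol\zeta^\perp\perp\boldsymbol\mu$. Lemma B.2, applied to the projected filters, gives $\mathbb P(\psi(\boldsymbol\zeta^\perp)\le1)\ge1/2$. So the event $\{0.8\le\beta\le0.9,\ \psi(\boldsymbol\zeta^\perp)\le1\}$ has probability at least
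$$
0.05\sqrt{\Lambda/(2\pi)}\,e^{-0.405\Lambda}\ge e^{-0.405\Lambda}.
$$
On this event, up to errors $O(\nu\alpha)$, the contributions to $yf$ are as follows.

- The signal patch contributes $\alpha$.
- On the noise patch, the filters of sign $y$ contribute $\beta\alpha$. Here we use $-\kappa-2h\le\rho_{y,r,k}\le0$, which holds because, by (10), this coefficient stops moving once it is below $-\kappa$.
- On the noise patch, the filters of sign $-y$ subtract $\frac1m\sum_r\sigma(\rho_{-y,r,k}-\beta\alpha)$. Every $r\in R_k$ attains $\max_r\rho_{-y,r,k}$, so this average is either zero or at most $a_k-\beta\alpha/3$. In both cases it is at most $(2-\beta/3+O(\nu))\alpha$.

Hence $yf\ge(4\beta/3-1-O(\nu))\alpha\ge(1/15-O(\nu))\alpha>0$, and the prediction is correct. Summing over the $2n$ test pairs gives
$$
2n\,L_D^{0-1}\le|\mathcal S_f|-e^{-0.405\Lambda}+16ne^{-0.45\Lambda}<|\mathcal S_f|=\frac{(\tau_++\tau_-)n}{2},
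$$
as claimed. ∎
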